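# The Exact Entry-wise Rate of Elementary Estimators That Threshold Above the Noise, for Gaussian Graphical Models of Bounded Degree and Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Elementary estimators learn a sparse Gaussian graphical model in three steps: threshold the sample covariance, invert it, and threshold again. Their guarantees, including that of the multi-task estimator FASJEM of Wang, Gao and Qi, assume that the covariance is also sparse. We determine what they can achieve without this assumption. Fix a degree bound $d\ge3$ and let the precision eigenvalues lie in a fixed interval $[1,\kappa]$. For $C\log p\le n\le p$ and first thresholds above the noise level, the best worst-case entry-wise error has order

$$\Big(\frac{\log p}{n}\Big)^{\min(1/2,\,\gamma)},\qquad \gamma=\frac{\log\rho^{-2}}{\log((d-1)\rho^{-2})},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

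The lower bound holds on a single forest. It covers all the usual thresholding rules, every replacement of the inverse by a matrix function that is monotone on $[1/\kappa,1]$, and tuning by an oracle. A truncated inverse attains it. The exponent $\gamma$ can be arbitrarily small, although other estimators reach the exponent $1/2$ on the same models. Adding tasks to FASJEM does not remove the gap, even when the tasks are identical.

## 1 Introduction

Studies of gene regulation and brain connectivity often need dependency graphs on thousands of variables in many contexts. At this scale, closed-form estimators are attractive. Yang, Lozano and Ravikumar [2] introduced the elementary estimator (EE) for one sparse Gaussian graphical model (sGGM), and Wang, Gao and Qi [1] extended it to $K$ related models.

The appeal of these methods is that they match the rate of convex programs at a lower cost. Their analyses, however, require the rows of the covariance to be sparse in $\ell_q$ for some $q<1$. A sparse, well-conditioned precision matrix need not have such a covariance. It is therefore natural to ask whether a sharper analysis, another thresholding rule or a regularized inverse could remove the requirement.

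We answer this for fixed degree $d$ and condition number $\kappa$, in the regime $C\log(Kp)\le n\le p$. Unless stated otherwise, the first threshold is at least $10\sqrt{\log(Kp)/n}$.

- **Lower bound for the whole family:** When $\gamma<1/2$, we construct a forest with edge strengths at least $c(\log p/n)^\gamma$ on which every elementary estimator, as defined in Section 3.1, ranks some non-edge at least as high as some edge. (Theorem 5.3)
- **Matching estimator:** Dropping the eigenvalues near zero before inversion gives error $O((\log p/n)^{\min(1/2,\gamma)})$, with no sparsity assumption on the covariance. (Corollary 5.2)
- **No rescue from more tasks:** FASJEM obeys the same lower bound, with $\log(Kp)$ in place of $\log p$, for all values of its two penalty parameters. (Theorem 5.4)
- **Smaller thresholds:** For one task with $n\le p^\beta$, where $\beta>0$ is explicit, the lower bound extends to every threshold that retains at most $p^{1+\beta}$ entries. (Theorem 5.5)
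- **Limit of the sparsity condition:** With the truncated inverse, the rate $\sqrt{\log p/n}$ extends from $q<1$ to $q=1$. No member of the family extends it to any $q>1$. (Corollary 5.6)

*Att:* Items numbered with "S:" are in the appendix, which contains the remaining proofs.

*Notations:* For a matrix $M$, $\|M\|_\infty$ is the largest absolute entry, $|||M|||_\infty$ is the largest absolute row sum, and $\|M\|$ is the spectral norm. The vector $\mathbf e_j$ is the $j$-th coordinate vector. An off-diagonal position $e$ is an *edge* if $\Omega_e\ne0$, and its *strength* is $|\Omega_e|$. Otherwise it is a *non-edge*. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d$, $\kappa$ and the constant $D$ of Section 3.1.

## 2 Background

**Model class:** Fix $d\ge3$ and $\kappa>1$, and put $b=d-1$. Let $\mathcal P(d,\kappa)$ be the set of symmetric matrices with $I\preceq\Omega\preceq\kappa I$ and at most $d$ edges at each vertex. Every such matrix satisfies $|||\Omega|||_\infty\le L:=\kappa\sqrt{d+1}$. With $\rho$ and $\gamma$ as in the abstract,

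$$\gamma<\tfrac12\iff b\rho^2>1\iff\kappa>\kappa_d:=\Big(\frac{\sqrt b+1}{\sqrt b-1}\Big)^2. \tag{2.1}$$

**Data and noise level:** Task $i$ has $n$ independent samples from $N_p(0,\Sigma^{(i)})$, with precision matrix $\Omega^{(i)}$ and sample second-moment matrix $\widehat\Sigma^{(i)}$. All variances are at most 1. We write $\Omega_{tot}=(\Omega^{(1)},\dots,\Omega^{(K)})$ and let $s$ be its number of nonzero entries. Put

$$v_0=10\sqrt{\frac{\log(Kp)}n},\qquad \mathcal E=\Big\{\max_i\|\widehat\Sigma^{(i)}-\Sigma^{(i)}\|_\infty\le v_0/2\Big\}. \tag{2.2}$$

For $0<t<1$ we have $\Pr(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$. Since $4xy=(x+y)^2-(x-y)^2$, each entry deviates by more than $t$ with probability at most $4e^{-nt^2/8}$. Hence $\Pr(\mathcal E)\ge1-4/p$ when $v_0\le1$.

**Elementary estimator for one sGGM:** Let $T_v$ denote entry-wise soft thresholding at level $v$. The estimator of [2] is $T_\lambda(A)$ with $A=[T_v(\widehat\Sigma)]^{-1}$. Its analysis uses a bound on $|||\Omega|||_\infty$ and, for some $q<1$, the condition

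$$\textbf{(C-Sparse}\Sigma\textbf{)}\qquad \max_j\sum_k|\Sigma_{jk}|^q\le c_0 .$$

**FASJEM:** The estimator of [1] forms $A^{(i)}=[T_v(\widehat\Sigma^{(i)})]^{-1}$ for each task. At each position $e$, with $a_e=(A_e^{(1)},\dots,A_e^{(K)})$, it returns

$$\widehat\omega_e\in\operatorname*{argmin}_{\omega\in\mathbb R^K}\ \|\omega\|_1+\epsilon\mathcal R'(\omega)\quad\text{subject to}\quad a_e-\omega\in\mathcal Z, \tag{2.3}$$

where $\mathcal Z=\{z:\|z\|_\infty\le\lambda,\ \mathcal R'^*(z)\le\epsilon\lambda\}$. Here $\mathcal R'$ is the $\ell_2$ norm (FASJEM-G) or the $\ell_\infty$ norm (FASJEM-I), and $\mathcal R'^*$ is its dual.

Corollary 5.5 of [1] is stated in terms of $n_{tot}=Kn$. Its proof applies a concentration bound for $n_{tot}$ samples to blocks that are each computed from $n$ samples. We therefore measure the noise by $n$. For bounded $K$ the two choices agree up to constants.

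## 3 Method: A general family, a repair, and a hard example

### 3.1 The family of elementary estimators

Fix $D\ge1$. An *elementary estimator with threshold $v$* has three stages.

- **(E1) Threshold.** Choose a symmetric $T$ with $\|T-\widehat\Sigma\|_\infty\le Dv$, such that $T_{jk}=0$ whenever $j\ne k$ and $|\widehat\Sigma_{jk}|\le v$.
- **(E2) Invert.** Form $A=f(T)$ by applying $f:\mathbb R\to\mathbb R$ to the eigenvalues. The function $f$ is monotone on $[1/\kappa,1]$ and arbitrary elsewhere.
- **(E3) Threshold.** Output any $\widehat\Omega$ such that $|A_e|\ge|A_{e'}|$ implies $|\widehat\Omega_e|\ge|\widehat\Omega_{e'}|$ for off-diagonal positions $e,e'$.

Stage (E1) includes hard, soft and SCAD thresholding [7], and entry-dependent thresholds within a factor $D$ of each other. Stage (E2) includes the inverse, the pseudo-inverse, ridge inverses and eigenvalue clipping. In our lower bounds, every choice may depend on the data and on the true $\Omega$.

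### 3.2 The truncated inverse

Our upper bounds use $v=v_0$ and

$$A^{(i)}=f_L\big(T_{v_0}(\widehat\Sigma^{(i)})\big),\qquad f_L(x)=\begin{cases}1/x,&|x|\ge1/(2L),\\0,&\text{otherwise,}\end{cases}\qquad \widehat\Omega^{(i)}=T_\lambda(A^{(i)}). \tag{3.1}$$

This is an elementary estimator. It also solves (2.3) for these $A^{(i)}$ when $\epsilon\ge K$, because the group constraint is then redundant and the objective increases with each $|\omega_i|$.

### 3.3 The hard forest

Write $T=\Sigma+E$. When $T$ is invertible,

$$T^{-1}=\Omega-\Omega E\Omega+\Omega ET^{-1}E\Omega. \tag{3.2}$$

The linear term has entries of size $O(v)$. On a deep $b$-ary tree, a vertex can have about $v^{2\gamma-2}$ covariances near the threshold. Each contributes about $v^2$ to the quadratic term, for a total of $v^{2\gamma}$. We attach special leaves to the tree so that this total appears at a non-edge for every rule in (E1).

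A well-chosen $f$ might cancel this bias. To prevent that, we add many paths on two and three vertices. Ranking their edges above their non-edges forces $f(x)$ to be nearly an affine function of $1/x$, which leaves the bias in place.

## 4 Connecting to Relevant Studies

**Guarantees for elementary estimators:** The inverse of a thresholded covariance is used for single models [2], multiple models [1], differential networks [3] and time-varying models [4]. These analyses build on covariance thresholding [6, 7] and assume (C-Sparse$\Sigma$) with $q<1$. Fattahi and Gómez [4] observe that decay bounds for matrix inverses imply this condition for banded precision matrices and some other sparse graphs. We know of no earlier lower bound on the rate of the family (E1)–(E3).

Table 1: Entry-wise rates for one task, with $|||\Omega|||_\infty$ bounded and $\varepsilon_n=\log p/n$.

| Estimator | Further assumptions | Rate |
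|---|---|---|
| EE [2, 4] | $q<1$ and $c_0\varepsilon_n^{(1-q)/2}$ small | $O(\varepsilon_n^{1/2})$ |
| Truncated inverse (Theorem 5.1) | $q<2$ | $O(\varepsilon_n^{1/2}+c_0\varepsilon_n^{1-q/2})$ |
| Best of (E1)–(E3) with $v\ge v_0$ | $\mathcal P(d,\kappa)$, $C\log p\le n\le p$ | $\Theta(\varepsilon_n^{\min(1/2,\gamma)})$ |
| CLIME [5] | $\mathcal P(d,\kappa)$ | $O(\varepsilon_n^{1/2})$ |

**Other failures of thresholding:** Thresholding can destroy positive definiteness [9, 10] and can change the leading eigenvector in sparse PCA [11]. Our obstruction is of a different kind. On our forest, for small $v\ge v_0$, the matrix $T$ is positive definite and close to $\Sigma$ in spectral norm. Lower bounds for particular graph estimators go back to Meinshausen [12] for the graphical lasso and to Bento and Montanari [13] for Ising models.

**Borrowed tools:** Lemma S:1.2 uses the polynomial approximation argument of Demko, Moss and Smith [8]. Spectral cut-off and the radial reduction on trees are classical. Lemma S:2.2 is a perturbed matrix version of the principle that a function with small second differences is nearly affine [15].

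## 5 Theoretical Analysis

### 5.1 Error bounds for the truncated inverse

**Theorem 5.1.** *Let $v_0\le1$. Suppose that every task has variances at most 1 and satisfies, for some numbers $L$ and $\delta$,*

$$|||\Omega^{(i)}|||_\infty\le L,\qquad \max_j\sum_k\min\big((\Sigma^{(i)}_{jk})^2,v_0^2\big)\le\delta^2 .$$

*Take $\lambda\ge\frac32L^2v_0+18L^3\delta^2$. On $\mathcal E$, the estimator (3.1) has no false edges, and*

$$\|\widehat\Omega_{tot}-\Omega_{tot}\|_\infty\le2\lambda,\qquad\|\widehat\Omega_{tot}-\Omega_{tot}\|_F\le2\lambda\sqrt s .$$

The theorem does not require the thresholded covariance to be invertible. Lemma S:1.2 shows that $\delta^2=7v_0^{2\gamma}$ is valid throughout $\mathcal P(d,\kappa)$, which gives the next result.

**Corollary 5.2.** *If $v_0\le1$ and every $\Omega^{(i)}\in\mathcal P(d,\kappa)$, Theorem 5.1 holds with $\lambda=128L^3v_0^{\min(1,2\gamma)}$.*

### 5.2 Lower bounds

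**Theorem 5.3.** *Let $\kappa>\kappa_d$ and $C\log(Kp)\le n\le p$. There is a $p\times p$ matrix $\Omega\in\mathcal P(d,\kappa)$ whose graph is a forest, whose edges have strength at least $\theta_0=c\,v_0^{2\gamma}$, and which has the following property.*

*Whenever $\|\widehat\Sigma-\Sigma\|_\infty\le v_0/2$, every $v\ge v_0$ and every choice in (E1) and (E2) give a non-edge $e$ and an edge $e'$ with*

$$|A_e|\ge|A_{e'}|. \tag{5.1}$$

*Consequently, with probability at least $1-4/p$, all elementary estimators with $v\ge v_0$ return a wrong graph and satisfy $\|\widehat\Omega-\Omega\|_\infty\ge\theta_0/2$.*

For $\kappa\le\kappa_d$, the corresponding bound of order $v_0$ is immediate. On $\mathcal E$, stage (E1) erases an isolated edge of strength $v_0/2$, so (5.1) holds with $A_{e'}=0$. Together with Corollary 5.2, this establishes the rate in the abstract for every $\kappa>1$.

**Theorem 5.4.** *In the setting of Theorem 5.3, let all $K$ tasks have the precision matrix $\Omega$. Run FASJEM-G or FASJEM-I with any $v\ge v_0$ and any $\lambda,\epsilon\ge0$, using either the truncated inverse or the ordinary inverse when it exists. On $\mathcal E$, the estimated graphs are not all correct, and*

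$$\|\widehat\Omega_{tot}-\Omega_{tot}\|_\infty\ge c\Big(\frac{\log(Kp)}n\Big)^\gamma .$$

*If the output has no false edges, then also $\|\widehat\Omega_{tot}-\Omega_{tot}\|_F\ge c\sqrt s\,(\log(Kp)/n)^\gamma$.*

Both bounds match Corollary 5.2. The next theorem shows that, in high dimension, lowering the threshold cannot help while the thresholded covariance stays sparse.

**Theorem 5.5.** *Let $K=1$, $\kappa>\kappa_d$, $\beta=(\kappa-1)/(200\kappa)$ and $C\log p\le n\le p^\beta$. There is a forest model in $\mathcal P(d,\kappa)$, with edge strengths at least $c(\log p/n)^\gamma$, for which the following holds with probability at least $1-Cp^{-\beta}$. For every $v\ge0$ such that at most $p^{1+\beta}$ entries of $\widehat\Sigma$ exceed $v$ in absolute value, every elementary estimator with threshold $v$ returns a wrong graph and has entry-wise error at least $\frac c2(\log p/n)^\gamma$.*

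### 5.3 Consequences and scope

**Corollary 5.6.** *Let $K=1$, with variances at most 1 and $|||\Omega|||_\infty\le L$.*

*(a) Under (C-Sparse$\Sigma$) with $q<2$ and $v_0\le1$, the estimator (3.1), tuned as in Theorem 5.1, has entry-wise error at most $3L^2v_0+36L^3c_0v_0^{2-q}$ on $\mathcal E$. For fixed $L,c_0$ and $q\le1$, this is $O(\sqrt{\log p/n})$.*

*(b) Let $1<q<2$ and $1-q/2<\gamma<1/2$. For $C\log p\le n\le p$, there are forest models satisfying (C-Sparse$\Sigma$), with $L$ and $c_0$ independent of $n$ and $p$, on which all elementary estimators with $v\ge v_0$ have error at least $c(\log p/n)^\gamma$ on $\mathcal E$.*

*Proof.* For (a), use $\min(x^2,v_0^2)\le|x|^qv_0^{2-q}$ and the smallest $\lambda$ allowed in Theorem 5.1. For (b), take $d=3$ and the $\kappa$ that gives this $\gamma$. All entries of $\Sigma$ are at most 1 in absolute value. By Lemma S:1.2, at most $7u^{2\gamma-2}$ entries of a row exceed $u$ in absolute value. Integrating against $qu^{q-1}du$ gives $c_0\le7q/(q-2+2\gamma)$. Now apply Theorem 5.3. □

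These lower bounds concern the family (E1)–(E3), and CLIME shows that they are not minimax bounds. They do not cover thresholds below $v_0$ outside Theorem 5.5. We also do not claim that the ordinary inverse attains the rate when $\kappa\ge\kappa_d$.

Returning to the data removes the barrier. If $\widehat\Omega=\Omega+\Delta$ has no false edges and $\|\Delta\|_\infty\le1$, the correction of [14] satisfies

$$2\widehat\Omega-\widehat\Omega\widehat\Sigma\widehat\Omega-\Omega=-\Delta\Sigma\Delta-\widehat\Omega(\widehat\Sigma-\Sigma)\widehat\Omega .$$

On $\mathcal E$, the right side has entries at most $C(\|\Delta\|_\infty^2+v_0)$. Each correction followed by soft thresholding therefore doubles the exponent until it reaches $1/2$.

## 6 Numerical Values of the Exponent

In the regime of Theorem 5.3, the best elementary estimator needs $n\asymp\theta^{-\max(2,1/\gamma)}\log p$ samples to recover graphs with edge strengths at least $\theta$. CLIME needs only $O(\theta^{-2}\log p)$. As $\kappa\to\infty$, we have $1/\gamma\sim\frac14\sqrt\kappa\log(d-1)$. Table 2 evaluates the formula. We report no simulations, and the constants in the proofs are not optimized.

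Table 2: The exponent $\max(2,1/\gamma)$.

| $d$ | $\kappa_d$ | $\kappa=9$ | $\kappa=100$ | $\kappa=400$ |
|---|---|---|---|---|
| 3 | 33.97 | 2 | 2.73 | 4.46 |
| 5 | 9 | 2 | 4.45 | 7.93 |
| 10 | 4 | 2.58 | 6.47 | 11.98 |

# Appendix

## S:1 Proof of the upper bounds

**Lemma S:1.1.** *Let $T=\Sigma+E$ be symmetric, let $|||\Omega|||_\infty\le L$, and put $\delta_E=\max_j\|E\mathbf e_j\|_2$. Then*

$$\|f_L(T)-\Omega\|_\infty\le L^2\|E\|_\infty+8L^3\delta_E^2 .$$

*Proof.* Let $A=f_L(T)$, and let $P$ be the spectral projection of $T$ onto $\{|x|<1/(2L)\}$. Then $AT=I-P$ and $\|A\|\le2L$. Put $\nu=\max_j\|P\mathbf e_j\|_2$. Since $\|\Omega\mathbf e_j\|_1\le L$,

$$\|P\Omega\mathbf e_j\|_2\le L\nu,\qquad\|E\Omega\mathbf e_j\|_2\le L\delta_E .$$

The identity $T\Omega=I+E\Omega$ gives $P\mathbf e_j=TP\Omega\mathbf e_j-PE\Omega\mathbf e_j$. Hence $\nu\le\nu/2+L\delta_E$, that is, $\nu\le2L\delta_E$.

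Multiplying the same identity by $A$ gives $A=\Omega-P\Omega-AE\Omega$. Substitute the transpose of this formula for the $A$ on its right side:

$$A-\Omega=-\Omega E\Omega-P\Omega+\Omega PE\Omega+\Omega EAE\Omega .$$

The entries of the four terms are bounded by $L^2\|E\|_\infty$, $L\nu^2$, $L^2\nu\delta_E$ and $2L^3\delta_E^2$. For the second term we used $(P\Omega)_{jk}=\langle P\mathbf e_j,P\Omega\mathbf e_k\rangle$. Adding these bounds proves the lemma. □

**Lemma S:1.2.** *For $\Omega\in\mathcal P(d,\kappa)$, $0<u\le1$ and every $j$, we have $\sum_k\min(\Sigma_{jk}^2,u^2)\le7u^{2\gamma}$.*

*Proof.* For $x\in[1,\kappa]$, write $\cos\psi=(\kappa+1-2x)/(\kappa-1)$. The Poisson kernel gives

$$\frac1x=\frac1{\sqrt\kappa}\Big(1+2\sum_{l\ge1}\rho^l\cos l\psi\Big).$$

The terms with $l\le r$ form a polynomial in $x$ of degree at most $r$. The remainder is at most $2\rho^{r+1}/(\sqrt\kappa(1-\rho))\le2\rho^{r+1}$. A polynomial of degree $r$ in $\Omega$ vanishes at graph distances above $r$, so

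$$\sum_{k:\,\mathrm{dist}(j,k)>r}\Sigma_{jk}^2\le4\rho^{2r+2}.$$

A ball of radius $r$ has at most $3b^r$ vertices. The sum in the lemma is thus at most $3b^ru^2+4\rho^{2r+2}$. Choose $r\ge0$ with $(\rho^2/b)^{r+1}<u^2\le(\rho^2/b)^r$. Since $(\rho^2/b)^\gamma=\rho^2$, both $b^ru^2$ and $\rho^{2r+2}$ are at most $u^{2\gamma}$. □

**Proof of Theorem 5.1.** Fix a task. On $\mathcal E$, each entry of $T=T_{v_0}(\widehat\Sigma)$ lies between 0 and $\Sigma_{jk}$, and within $3v_0/2$ of $\Sigma_{jk}$. So $|E_{jk}|\le\frac32\min(|\Sigma_{jk}|,v_0)$, and Lemma S:1.1 gives $\|A-\Omega\|_\infty\le\lambda$. Soft thresholding at $\lambda$ then sets every non-edge to zero and leaves error at most $2\lambda$ on each nonzero entry. □

## S:2 Lemmas for the lower bounds

From now on $\kappa>\kappa_d$, so $2\gamma<1$. Put $B=2D+1$ and $\mu=(\kappa+1)/2$. Suppose that $\|\widehat\Sigma-\Sigma\|_\infty\le v_0/2$ and $v_0\le u\le v<2u$. Then every $T$ from (E1) satisfies

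$$\textbf{(H}_u\textbf{)}\qquad\|T-\Sigma\|_\infty\le Bu,\qquad T_{jk}=0\ \text{ whenever } j\ne k\text{ and }|\Sigma_{jk}|\le u/2 .$$

In particular, $T$ is block diagonal along the components of the graph, and $E=T-\Sigma$ satisfies $|E_{jk}|\le2B|\Sigma_{jk}|$ for $j\ne k$.

### S:2.1 A tree with a biased non-edge

**Lemma S:2.1.** *There is $c_1>0$ such that, for all sufficiently small $u$, some $\Omega\in\mathcal P(d,\kappa)$ has the following properties. Its graph is a tree on at most $Cu^{2\gamma-2}$ vertices, its diagonal entries equal $\mu$, and its edge strengths are at least $c$. It has marked leaves $z_1,\dots,z_m$ such that, for every symmetric $T$ satisfying (H$_u$):*

*(i) $T$ is invertible, and the spectrum of $T^{-1}$ lies in $[1+g,\kappa-g]$ with $g=c/\log^2(1/u)$;*

*(ii) the average of $(T^{-1})_{z_az_{a'}}$ over $a\ne a'$ is at least $c_1u^{2\gamma}$.*

*Proof.* **Construction.** Let $w=(\kappa-1)/(4\sqrt b)$. Fix $r_0\ge1$ so that

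$$m:=b^{r_0}\ge96\kappa B^2L^2/w^2. \tag{S:2–1}$$

The left part of the tree is a complete $b$-ary tree of depth $r_0$, with root $o$ and bottom vertices $y_1,\dots,y_m$. A new leaf $z_a$ is attached to each $y_a$. The right part is a complete $b$-ary tree of depth $r$, with root $o'$ and leaf set $F$. An edge joins $o$ to $o'$. All degrees are at most $d$.

Give each edge $y_az_a$ weight $w/(4B)$, the edge $oo'$ weight $tw$ with $t\in[0,1]$, and all other edges weight $w$. Let $W$ be the weighted adjacency matrix, and set $\Omega=\mu I-W$.

When rooted at $z_1$, the tree embeds in the complete $b$-ary tree of depth $R=r+2r_0+2$. The Perron vector of the complete tree is constant on levels, so its spectral radius is $2\sqrt b\cos(\pi/(R+2))$. By monotonicity of the Perron eigenvalue,

$$\|W\|\le\frac{\kappa-1}2\cos\frac\pi{R+2}. \tag{S:2–2}$$

Hence $\Omega\in\mathcal P(d,\kappa)$, and $\Sigma=\sum_{l\ge0}W^l/\mu^{l+1}$ is a sum of nonnegative matrices.

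**Choice of $r$ and $t$.** Consider the principal submatrix of $\Omega$ on the right part. On normalized level indicators it acts as a tridiagonal matrix of order $r+1$, with diagonal $\mu$ and off-diagonal $-w\sqrt b$. Since $\mu/(w\sqrt b)=\rho+\rho^{-1}$, Cramer's rule shows that the root-to-leaf entry of the inverse of this submatrix is

$$G_r=\frac{b^{-r/2}}{w\sqrt b}\cdot\frac{\rho^{-1}-\rho}{\rho^{-r-2}-\rho^{r+2}}\asymp(\rho/\sqrt b)^r .$$

The off-diagonal block of $\Sigma\Omega=I$ gives $\Sigma_{y_ax}=tw\,\Sigma_{y_ao}G_r$ for $x\in F$. This value does not depend on $a$ or $x$, by symmetry. Also $\mu^{-1}(w/\mu)^{r_0}\le\Sigma_{y_ao}\le1$. Therefore

$$c'\,t(\rho/\sqrt b)^r\le\Sigma_{y_ax}\le C'\,t(\rho/\sqrt b)^r .$$

Take the largest $r$ with $c'(\rho/\sqrt b)^r\ge2Bu$. By continuity we can choose $t$ so that

$$\Sigma_{y_ax}=2Bu\quad\text{for all }a\text{ and all }x\in F. \tag{S:2–3}$$

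Then $(\rho/\sqrt b)^r\asymp u$. It follows that $t\ge c$, $r\asymp\log(1/u)$ and $b^ru^2\asymp u^{2\gamma}$. For small $u$, the tree has at most $3b^r$ vertices.

**Proof of (i).** Let $l_0=\lfloor\frac12\log_b(1/u)\rfloor$. The part of $E$ at distances at most $l_0$ has absolute row sums at most $3b^{l_0}Bu\le3B\sqrt u$. The remaining part is bounded entry by entry in absolute value by $2B\sum_{l>l_0}W^l/\mu^{l+1}$. Its norm is therefore at most $C((\kappa-1)/(\kappa+1))^{l_0}$.

Thus $\|E\|\le Cu^c$, and for small $u$ also $\|T^{-1}-\Omega\|\le Cu^c$. By (S:2–2), the spectrum of $\Omega$ is at distance at least $c/\log^2(1/u)$ from 1 and from $\kappa$. This proves (i).

**Proof of (ii).** For $x\in F$, row $z_a$ of $\Omega\Sigma=I$ and (S:2–3) give

$$\Sigma_{z_ax}=\frac w{4B\mu}\Sigma_{y_ax}\le u/2 .$$

By (H$_u$), $T_{z_ax}=0$ and $T_{y_ax}\ge Bu$. Put $\xi_a=E\Omega\mathbf e_{z_a}=T\Omega\mathbf e_{z_a}-\mathbf e_{z_a}$. The second expression gives

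$$\xi_a(x)=\mu T_{xz_a}-\frac w{4B}T_{xy_a}\le-\frac{wu}4\qquad(x\in F).$$

The first expression gives $\|\xi_a\|_\infty\le BLu$. Since $I\preceq T^{-1}\preceq\kappa I$,

$$\begin{aligned}\sum_{a\ne a'}\xi_a^\top T^{-1}\xi_{a'}&\ge\Big\|\sum_a\xi_a\Big\|_2^2-\kappa\sum_a\|\xi_a\|_2^2\\&\ge b^ru^2\Big(\frac{m^2w^2}{16}-3m\kappa B^2L^2\Big)\ge\frac{m^2w^2}{32}\,b^ru^2 .\end{aligned}$$

The last step uses (S:2–1). Distinct marked leaves are not adjacent, and $\|\Omega E\Omega\|_\infty\le BL^2u$. By (3.2), the average in (ii) is at least $w^2b^ru^2/32-BL^2u$. Since $b^ru^2\asymp u^{2\gamma}$ and $2\gamma<1$, this is at least $c_1u^{2\gamma}$ for small $u$. □

### S:2.2 Short paths determine the matrix function

For an integer $Q\ge4$, put $\theta=(\kappa-1)/(4Q)$ and $x_t=1+t\theta$. Let $\mathcal C_\theta$ be the direct sum of the following precision matrices.

- **Pairs.** For each integer $Q\le a<2Q$, include $\begin{pmatrix}x_a&\theta\\\theta&x_a\end{pmatrix}$. Its eigenvalues are $x_{a\pm1}$.
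- **Triples.** For each $Q\le a<2Q$ and each $1\le t\le4Q-1$ with $t\notin\{a,a+Q\}$, sort $x_a,x_{a+Q},x_t$ as $y_1<y_2<y_3$. Include

$$\begin{pmatrix}y_2&\sigma&0\\\sigma&y_1+y_3-y_2&\sigma\\0&\sigma&y_2\end{pmatrix},\qquad\sigma=\sqrt{\tfrac12(y_2-y_1)(y_3-y_2)} .$$

In a triple, $(1,0,-1)$ is an eigenvector with eigenvalue $y_2$. On its orthogonal complement the trace is $y_1+y_3$ and the determinant is $y_1y_3$. So the eigenvalues are $y_1,y_2,y_3$.

Define the *weight* $\chi_k$ of $y_k$ as the product of the first and third coordinates of its unit eigenvector. From $\sum_k\chi_k=\sum_k\chi_ky_k=0$,

$$\chi_1=\frac{y_3-y_2}{2(y_3-y_1)},\qquad\chi_2=-\frac12,\qquad\chi_3=\frac{y_2-y_1}{2(y_3-y_1)} .$$

Since $x_{a+Q}-x_a=(\kappa-1)/4$, the weight of $x_t$ has absolute value at least $1/8$. Also $\sigma^2\ge(Q-1)\theta^2/2\ge\theta^2$.

Thus $\mathcal C_\theta\in\mathcal P(d,\kappa)$ is a forest on at most $C\theta^{-2}$ vertices. Its edge strengths are at least $\theta$, and its diagonal entries are at least $x_Q=1+(\kappa-1)/4$.

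**Lemma S:2.2.** *There are $c,C_1>0$ with the following property. Let $\theta\le c$ and $u\le c\theta$, and let the symmetric matrix $T$ satisfy (H$_u$) for $\mathcal C_\theta$. Let $h$ be nondecreasing on $[1,\kappa]$, and put $A=h(T^{-1})$. Suppose that*

$$\max_{e\text{ non-edge}}|A_e|<\Lambda:=\min_{e\text{ edge}}|A_e| .$$

*Then there is an affine function $\ell$ with slope $\alpha>0$ such that*

$$\Lambda\le C_1\alpha\theta,\qquad|h-\ell|\le C_1\alpha\theta\ \text{ on }[1+2\theta,\kappa-2\theta].$$

*Proof.* **Perturbation.** Each block has order at most 3. For $c$ small, $T^{-1}$ is therefore within $6\kappa^2Bu\le\theta/100$ of $\mathcal C_\theta$ in spectral norm. Eigenvalues move by at most $\theta/100$, so they stay in $[1,\kappa]$.

We use the following form of the Davis–Kahan theorem [16]. If an eigenvalue is at distance at least $\theta$ from all others, a symmetric perturbation of norm $\varepsilon$ moves its suitably signed unit eigenvector by at most $2^{3/2}\varepsilon/\theta$. Applied within a triple, this shows that each weight moves by less than $1/16$. The perturbed weight of $x_t$ thus has absolute value at least $1/16$.

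**Two points where $h$ varies little.** Put $H=h(x_{3Q+1})-h(x_{Q-2})$ and $\Delta_t=h(x_{t+2})-h(x_{t-2})$. By monotonicity, $\sum_{Q\le t<3Q}\Delta_t\le4H$. So some $a$ with $Q\le a<2Q$ satisfies

$$\Delta_a+\Delta_{a+Q}\le4H/Q\le C\theta H .$$

The perturbed eigenvalues of the pair indexed by $a$ lie in $[x_{a-2},x_{a+2}]$. Its off-diagonal entry in $A$ has absolute value at most $\Delta_a$. Hence $0<\Lambda\le C\theta H$, and in particular $H>0$.

Let $\ell$ be the affine function that agrees with $h$ at $x_a$ and $x_{a+Q}$. Its slope satisfies $0\le\alpha\le4H/(\kappa-1)$. The difference $\phi=h-\ell$ satisfies $|\phi|\le C\theta H$ within distance $\theta$ of these two points.

**All other points.** Consider the triple indexed by $(a,t)$, and mark its perturbed eigenvalues and weights with tildes. Its non-edge satisfies

$$A_{13}=\alpha\,(T^{-1})_{13}+\sum_{k=1}^3\tilde\chi_k\,\phi(\tilde y_k).$$

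Here $|A_{13}|<\Lambda$, $|(T^{-1})_{13}|\le\theta$ and $|\tilde\chi_k|\le1$. The two terms near $x_a$ and $x_{a+Q}$ are at most $C\theta H$ in absolute value. The remaining weight is at least $1/16$ in absolute value. So $|\phi(\tilde x_t)|\le C\theta H$ at some point $\tilde x_t$ within $\theta/100$ of $x_t$.

Such a point exists for every $1\le t\le4Q-1$, taking $\tilde x_t=x_t$ when $t\in\{a,a+Q\}$. Between consecutive points, $h$ is monotone and $\ell$ changes by at most $2\alpha\theta$. Therefore $|\phi|\le C\theta H$ on $[1+2\theta,\kappa-2\theta]$.

This interval contains $x_{Q-2}$ and $x_{3Q+1}$, so $H\le\alpha(\kappa-1)+2C\theta H$. For small $\theta$ we obtain $H\le2(\kappa-1)\alpha$. This gives $\alpha>0$ and both claimed bounds. □

## S:3 Proof of the lower bounds

**Proof of Theorem 5.3.**

*The forest.* Let $c_2=c_1/(2\max(C_1,1))$. Choose a constant $u_*>0$ so small that the following hold for every $u\le u_*$:

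- Lemma S:2.1 applies.
- There is $\theta_u\in[\frac12c_2u^{2\gamma},c_2u^{2\gamma}]$ of the form $(\kappa-1)/(4Q)$.
- Lemma S:2.2 applies to $(u,\theta_u)$, and $2\theta_u\le g$.

This is possible because $0<2\gamma<1$. The assumption $n\ge C\log(Kp)$ lets us take $v_0$ as small as needed relative to $u_*$. Put $\theta_0=\frac12c_2v_0^{2\gamma}$.

For each $u\in\{v_0,2v_0,4v_0,\dots\}$ with $u\le u_*$, include the tree of Lemma S:2.1 and the forest $\mathcal C_{\theta_u}$. Both $2-2\gamma$ and $4\gamma$ lie strictly between 0 and 2. For small $v_0$, the number of vertices used is therefore at most

$$C\sum_u(u^{2\gamma-2}+u^{-4\gamma})\le\tfrac12v_0^{-2}\le n/2\le p/2 .$$

Fill the remaining coordinates with *filler pairs* $\begin{pmatrix}\mu&\theta_0\\\theta_0&\mu\end{pmatrix}$ and at most one isolated vertex of precision $\mu$. The result is a forest model $\Omega\in\mathcal P(d,\kappa)$ with edge strengths at least $\theta_0$. For every $v\ge v_0$, both $T$ and $f(T)$ are block diagonal along its components.

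*Large thresholds.* Suppose $v>u_*$. The off-diagonal covariance of a filler pair has absolute value at most $\theta_0\le v/2$. So $T$ and $A$ are diagonal on that pair, and (5.1) holds with $A_{e'}=0$.

*Remaining thresholds.* Suppose $v_0\le v\le u_*$, and take the scale $u$ with $u\le v<2u$. Then (H$_u$) holds. Assume that (5.1) fails for every non-edge $e$ and edge $e'$. Replacing $f$ by $-f$ if necessary, we may assume that $h(x)=f(1/x)$ is nondecreasing on $[1,\kappa]$.

Apply Lemma S:2.2 to $\mathcal C_{\theta_u}$ to obtain $\ell$, $\alpha$ and $\Lambda$. On the tree at scale $u$, the spectrum of $T^{-1}$ lies in $[1+2\theta_u,\kappa-2\theta_u]$. Hence $\|A-\ell(T^{-1})\|\le C_1\alpha\theta_u$ on that block. By Lemma S:2.1(ii), some pair $e$ of marked leaves satisfies

$$A_e\ge\alpha\big(c_1u^{2\gamma}-C_1\theta_u\big)\ge C_1\alpha\theta_u\ge\Lambda .$$

Here $e$ is a non-edge, while $\Lambda=|A_{e'}|$ for some edge $e'$. This contradiction proves (5.1).

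*The error.* By (E3), $|\widehat\Omega_e|\ge|\widehat\Omega_{e'}|$. So either $e$ is a false edge or $e'$ is missed. Moreover,

$$|\widehat\Omega_e|+|\widehat\Omega_{e'}-\Omega_{e'}|\ge|\Omega_{e'}|\ge\theta_0 ,$$

so one of the two errors is at least $\theta_0/2$. □

**Proof of Theorem 5.4.** In (2.3), $\widehat\omega_e=0$ exactly when $a_e\in\mathcal Z$. The set $\mathcal Z$ is convex and invariant under permutations of the coordinates. If it contains $z$, it contains every $z'$ with $|z_i'|\le|z_i|$ for all $i$.

We claim that either some false edge has magnitude at least $\theta_0$, or all filler edges are set to zero in all tasks. If $v>u_*$, every filler edge $e'$ has $a_{e'}=0$, and the second alternative holds.

Otherwise take the scale $u\le v<2u$ and put $\tau=c_1u^{2\gamma}\ge4\theta_0$. On the filler pairs and on the tree at scale $u$, the ordinary and truncated inverses agree. Every filler edge satisfies $\|a_{e'}\|_\infty\le\theta_0+Cu\le\tau/2$, provided $u_*$ was chosen small enough. Averaging Lemma S:2.1(ii) over the tasks gives a non-edge $e$ for which the coordinates of $a_e$ have mean at least $\tau$.

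If $\|\widehat\omega_e\|_\infty>\tau/2$, the first alternative holds. If not, $a_e-\widehat\omega_e\in\mathcal Z$ has mean at least $\tau/2$. Averaging over its permutations shows that $(\tau/2)\mathbf 1\in\mathcal Z$. Then $a_{e'}\in\mathcal Z$ for every filler edge, and the second alternative holds.

Either alternative gives a wrong graph and entry-wise error at least $\theta_0$. Without false edges the second must hold, and then

$$\|\widehat\Omega_{tot}-\Omega_{tot}\|_F^2\ge K(p/2-1)\theta_0^2\ge c\,s\,\theta_0^2 ,$$

because $s\le Kp(d+1)$. □

**Proof of Theorem 5.5.** Put $\zeta=(\kappa-1)/(4\kappa)=50\beta$ and $p'=\lceil p^\beta\rceil$. Taking $C$ large forces $p$ to be large. Use the forest of Theorem 5.3 in dimension $p'$, and add $p-p'$ independent standard normal variables, which we call *padding*.

Every diagonal entry of the forest's precision matrix is at least $1+(\kappa-1)/4$. Since $1/x\le1-(x-1)/\kappa$ on $[1,\kappa]$, every forest variable has variance at most $1-\zeta$. With probability at least $1-1/p$, all sample variances are within $\zeta/4$ of the true ones. Put

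$$v_1=\sqrt{2(1-\zeta/2)\log p/n}.$$

Given the samples of variable $j$, the entries $\widehat\Sigma_{jk}$ for padding variables $k\ne j$ are independent $N(0,\widehat\Sigma_{jj}/n)$.

For a forest variable $j$ with $\widehat\Sigma_{jj}\le1-3\zeta/4$, each such entry exceeds $v_1$ in absolute value with probability at most

$$2p^{-(1-\zeta/2)/(1-3\zeta/4)}\le2p^{-1-\zeta/4}.$$

By a union bound, except with probability $Cp^{-\beta}$, no entry between the forest and the padding exceeds $v_1$ in absolute value.

For a padding variable $j$ with $\widehat\Sigma_{jj}\ge1-\zeta/4$, the corresponding probability is at least

$$\frac c{\sqrt{\log p}}\,p^{-(1-\zeta/2)/(1-\zeta/4)}\ge\frac{c\,p^{-1+\zeta/4}}{\sqrt{\log p}} .$$

By the Chernoff bound and a union bound, except with probability $C/p$, every padding row has at least $p^{\zeta/8}$ entries above $v_1$ in absolute value. Their total number exceeds $p^{1+\beta}$.

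On these events, every threshold allowed in the theorem satisfies $v>v_1$. Stage (E1) then separates the forest from the padding. Since $\beta\le1/200$, we also have $v_1\ge10\sqrt{\log p'/n}$. Theorem 5.3 therefore applies to the forest block, except with a further probability $4/p'$. Finally, $\log p'\ge\beta\log p$ gives the stated edge strengths and error. □
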